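\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Ids}{\mathit{Ids}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\limp}{\mathbin{\Rightarrow}}
\newcommand{\nxt}{\mathop{\mathsf{X}}}
\newcommand{\always}{\mathop{\mathsf{G}}}
\newcommand{\comm}[2]{\mbox{\copyright}_{#1}[#2]}
\newcommand{\gf}[2]{@_{#1}[#2]}
\newcommand{\sat}{\Vdash}
\newcommand{\da}{{\downarrow}}
\newcommand{\tuple}[1]{\langle #1\rangle}

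\begin{document}

\title{\sc A short correctness proof for the B\"uchi automata of distributed temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed temporal logic DTL describes sequential agents that
communicate by sharing events. For its anchored version with the operators
\emph{next} and \emph{always}, over a finite signature, Ramos associated with
each formula a distributed B\"uchi automaton meant to accept exactly the
linearizations of its models. We show that the printed construction needs
three small amendments, and we give a one-page correctness proof for the
amended automaton. When a run is indexed by local states, the conditions for
it to be accepting become the clauses that define satisfaction. Soundness and
completeness both follow from this observation.
\end{abstract}

\section{Introduction}

The distributed temporal logic DTL~\cite{EC} specifies a system through the
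local properties of its agents. Each agent has its own linear time, and can
refer to another agent at an event that the two share. A tableau calculus for
the logic is given in~\cite{BCRV}. With model checking in view,
Ramos~\cite{Ramos} built, for each formula $\alpha$ of an anchored version of
DTL, a distributed B\"uchi automaton $\cD_\alpha$. His main result
\cite[Theorems 3.3 and 3.4]{Ramos} is that every accepted word describes a
model of $\alpha$ (soundness), and that every linearization of a model of
$\alpha$ is accepted (completeness). An automata-theoretic model-checking
algorithm for DTL appeared later in~\cite{DRSV}.\footnote{We have seen only
part of the abstract of~\cite{DRSV}. Our comparisons and corrections concern
\cite{Ramos}, and we do not know whether similar amendments are made
in~\cite{DRSV}.}

The proof in~\cite{Ramos} follows a run along global time. Its soundness half
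is a structural induction whose cases split according to whether an agent is
active at the current step and, if it is not, when it last moved or will next
move. Its completeness half is a separate verification. In this paper, we
remove global time at the outset. An idle agent keeps its state, so a run
just attaches a set of formulas to each local state of each agent. The
requirements on these sets are then \emph{equivalent} to the semantic clauses
of DTL, with membership in place of satisfaction. For every operator but
\emph{always} they are the same word for word, and for \emph{always} the
equivalence is a four-line lemma on sequences of bits. The clauses have
exactly one solution, which gives both halves of the theorem at once, with no
case distinction on the interleaving.

One qualification is necessary. For the construction exactly as printed
in~\cite{Ramos}, both halves of the theorem are false
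(Example~\ref{ex:amend}). We therefore amend the closure, the initial states
and the scope of one synchronization condition, in each case to the form in
which the proof in~\cite{Ramos} actually uses them. For the amended automaton
we prove the whole result: for every finite signature, every formula, every
model and every linearization. The proof relies on no outside result.

The ingredients have a long history. Viewing a run as a labeling by true
subformulas is the basis of the translation of linear temporal logic (LTL)
into automata~\cite{VW,Wolper,BK}, and our Lemma~\ref{lem:always} is the
classical fact behind the temporal tester for \emph{always}~\cite{KPR}.
Automata for logics of synchronizing agents were studied by
Thiagarajan~\cite{Thiagarajan} and Ramanujam~\cite{Ramanujam}, and Gastin and
Kuske~\cite{GK} check labelings of traces one modality at a time. The
automaton itself is due to Ramos. Our contribution is the amendments and the
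reduction of the correctness proof to a single equivalence.

Section~\ref{sec:dtl} recalls the logic. Section~\ref{sec:dba} defines the
automaton, justifies the amendments and proves correctness.
Section~\ref{sec:conc} contains some final comments.

\section{The Distributed Temporal Logic \texorpdfstring{$\mathrm{DTL}_\emptyset$}{DTL}}\label{sec:dtl}

We work with the anchored logic $\mathrm{DTL}_\emptyset$ of~\cite{Ramos}, and
mostly keep the notation used there.

\subsection{Syntax}

Fix a finite nonempty set $\Id$ of \emph{agents} and pairwise disjoint sets
$\Prop_i$ of \emph{propositions}, for $i\in\Id$. These sets are finite, as
they must be for the automata to have finite alphabets. The \emph{local
languages} $\LL_i$ and the \emph{global language} $\LL$ are given by
\begin{align*}
\LL_i &::= \Prop_i \mid \neg\LL_i \mid \LL_i\limp\LL_i \mid \nxt\LL_i \mid
\always\LL_i \mid \comm{j}{\LL_j},\\
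\LL &::= \gf{i}{\LL_i} \mid \neg\LL \mid \LL\limp\LL,
\end{align*}
where $i,j\in\Id$. Other connectives are abbreviations. We call
$\comm{j}{\varphi}$ a \emph{communication formula}.

The \emph{closure} of $\alpha\in\LL$ consists of the least sets
$C\subseteq\LL$ and $C_i\subseteq\LL_i$, for $i\in\Id$, such that:
\begin{itemize}
\item $\alpha\in C$ and $\Prop_i\subseteq C_i$;
\item each set is closed under taking arguments of $\neg$, $\limp$, $\nxt$
and $\always$;
\item if $\gf{j}{\varphi}\in C$ or $\comm{j}{\varphi}\in C_i$, then
$\varphi\in C_j$.
\end{itemize}
All these sets are finite.

\subsection{Semantics}

A \emph{distributed life-cycle} gives each agent $i$ a set $\Ev_i$ of
\emph{events}, with a total order $\leq_i$ of type $\omega$, in such a way
that $\leq\;=(\bigcup_i\leq_i)^*$ is a partial order on $\Ev=\bigcup_i\Ev_i$.
Events may be shared, and we put $\Ids(e)=\{i\mid e\in\Ev_i\}$.

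A \emph{local state} of $i$ is a finite initial segment $\zeta$ of $\Ev_i$.
The local states of $i$ form a chain $\Xi_i$ of type $\omega$ that starts at
$\emptyset$. We write $\zeta^+$ for the successor of $\zeta$ in this chain,
$\last(\zeta)$ for the greatest event of $\zeta\neq\emptyset$, and $e\da_i$
for the local state of $i$ whose greatest event is $e$. A \emph{global state}
is a finite down-closed set $\xi\subseteq\Ev$. It determines the local states
$\xi|_i=\xi\cap\Ev_i$.

An \emph{interpretation structure} $\mu$ is a distributed life-cycle with
labeling functions $\vartheta_i:\Xi_i\to2^{\Prop_i}$. Satisfaction is defined
by recursion on formulas. The connectives $\neg$ and $\limp$ are classical at
both levels, and
\begin{itemize}
\item $\mu,\zeta\sat_i p$ iff $p\in\vartheta_i(\zeta)$;
\item $\mu,\zeta\sat_i\nxt\varphi$ iff $\mu,\zeta^+\sat_i\varphi$;
\item $\mu,\zeta\sat_i\always\varphi$ iff $\mu,\zeta'\sat_i\varphi$ for all
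$\zeta'\supseteq\zeta$ in $\Xi_i$;
\item $\mu,\zeta\sat_i\comm{j}{\varphi}$ iff $\zeta\neq\emptyset$,
$\last(\zeta)\in\Ev_j$ and $\mu,\last(\zeta)\da_j\sat_j\varphi$;
\item $\mu,\xi\sat\gf{i}{\varphi}$ iff $\mu,\xi|_i\sat_i\varphi$.
\end{itemize}
The \emph{models} of $\alpha$ are the structures with
$\mu,\emptyset\sat\alpha$. They form the class $\Mod(\alpha)$.

A \emph{linearization} of $\mu$ is a bijection $\ell:\{1,2,\dots\}\to\Ev$
such that $\ell(k)<\ell(k')$ implies $k<k'$. It yields the global states
$\xi^k=\{\ell(1),\dots,\ell(k)\}$, for $k\geq0$. Every structure has a
linearization.\footnote{Suppose that some event has infinitely many
predecessors. Take the first such event of each agent that has one, and let
$e$ be minimal among those taken. Each of the at most $|\Id|$ immediate local
predecessors of $e$ then has finitely many predecessors, and hence so does
$e$, a contradiction. Now enumerate $\Ev$ and, for each event $d$ in turn,
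list the finitely many events $d'\leq d$ not listed so far, in an order
compatible with $\leq$.}

The only fact we need about $\always$ is the following.

\begin{lemma}\label{lem:always}
For sequences $(f_n)_{n\geq0}$ and $(g_n)_{n\geq0}$ in $\{0,1\}$, the
following are equivalent:
\begin{enumerate}
\item[(a)] $g_n=\min_{m\geq n}f_m$ for all $n$;
\item[(b)] $g_n=\min(f_n,g_{n+1})$ for all $n$, and $g_m\geq f_m$ for
infinitely many $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (a). The recurrence is immediate and, for each $n$, we have $g_m=f_m$
at any $m\geq n$ where $f$ attains its minimum over $[n,\infty)$. Assume (b)
and fix $n$. If $m\geq n$ and $g_m\geq f_m$, the recurrence gives $g_m=f_m$
and then $g_n=\min(f_n,\dots,f_m)$. Since $m$ can be taken arbitrarily large,
(a) follows.
\end{proof}

\section{Distributed B\"uchi Automata}\label{sec:dba}

A \emph{generalized nondeterministic B\"uchi automaton} (GNBA) is a finite
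automaton on infinite words with a family of \emph{acceptance sets} of
states. A run starts in an initial state, and is \emph{accepting} if it
visits each acceptance set infinitely often. An NBA is a GNBA with a single
acceptance set.

The usual counter construction~\cite{BK} turns a GNBA with acceptance sets
$F_0,\dots,F_{r-1}$ into an NBA. (If there are none, let $F_0$ contain all
states.) One adds a counter $c$ modulo $r$, initially $0$, which is
incremented on each transition out of a state of $F_c$, and takes
$F_0\times\{0\}$ as the acceptance set. The counter is determined by the
underlying run, and it cycles forever exactly when that run is accepting. So
erasing the counter is a bijection between the accepting runs of the two
automata on any word.

Let $\cA_i$ be an NBA over $2^{\Prop_i}$, for each $i\in\Id$. The
\emph{distributed} automaton (DNBA) based on them is the following product.
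Its states are the tuples $q$ of local states $q\da_i$ of the $\cA_i$, and
$q$ is initial if all its components are. A letter $a$ consists of a nonempty
set $\Ids(a)$ of \emph{active} agents and a valuation $a(i)\subseteq\Prop_i$
for each of them. On reading $a$, each active agent $i$ makes a transition of
$\cA_i$ on $a(i)$, and the other agents keep their states. A word is
\emph{fair} if every agent is active infinitely often. Runs are considered
only for fair words, and a run is \emph{accepting} if each component visits
its acceptance set infinitely often.

Now fix $\alpha\in\LL$, with closure $C$, $\{C_i\}_{i\in\Id}$. In all the
conditions below, formulas range over the relevant part of the closure. A set
$B\subseteq C\cup C_i$ is \emph{$i$-elementary} if:
\begin{description}
\item[(E1)] $\neg\gamma\in B$ iff $\gamma\notin B$, and
$\gamma\limp\gamma'\in B$ iff $\gamma\notin B$ or $\gamma'\in B$;
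\item[(E2)] $\always\varphi\in B$ implies $\varphi\in B$;
\item[(E3)] $\gf{i}{\varphi}\in B$ iff $\varphi\in B$.
\end{description}
The states of the GNBA $\cG_i$ are the $i$-elementary sets. A state is
initial if it contains $\alpha$ and no communication formula. There is a
transition from $B$ to $B'$ on $v\subseteq\Prop_i$ when:
\begin{description}
\item[(T1)] $v=B\cap\Prop_i$;
\item[(T2)] $\nxt\varphi\in B$ iff $\varphi\in B'$;
\item[(T3)] $\always\varphi\in B$ iff $\varphi\in B$ and
$\always\varphi\in B'$.
\end{description}
Each $\always\varphi\in C_i$ contributes the acceptance set
$F_{\always\varphi}=\{B\mid\always\varphi\in B\text{ or }\varphi\notin B\}$.

Let $\cA_i$ be obtained from $\cG_i$ by the counter construction. We leave
the counters out of the notation. The automaton $\cD_\alpha$ is the DNBA
based on $\{\cA_i\}_{i\in\Id}$, restricted to the initial states $q$ and the
transitions $q\xrightarrow{a}q'$ that satisfy:
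\begin{description}
\item[(IC)] the set $q\da_i\cap C$ is the same for all $i$;
\item[(SC)] for each $i\in\Ids(a)$: $\comm{j}{\varphi}\in q'\da_i$ iff
$j\in\Ids(a)$ and $\varphi\in q'\da_j$.
\end{description}
We write $L(\cD_\alpha)$ for the set of fair words that have an accepting
run.

Up to notation,\footnote{In~\cite{Ramos}, valuations and elementary sets also
list the negations of the absent formulas. A formula such as
$\comm{j}{\varphi}$ belongs to every local language; as in the examples of
that paper, we assign it to the agent in whose scope it occurs. We have also
corrected the direction of the implication in the definition of
linearization.} this is the automaton of~\cite{Ramos} with three amendments.
\begin{enumerate}
\item The closure in~\cite{Ramos} does not enter communication formulas, and
need not contain all propositions. However, the proof there applies its
induction hypothesis to the arguments of communication formulas, and reads
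whole valuations off the states.
\item Condition (IC) is not imposed in~\cite{Ramos}, although the soundness
proof there asserts it.
\item In~\cite{Ramos}, the requirement that $\comm{j}{\varphi}\in q\da_i$
implies $\varphi\in q\da_j$, called (LC), is imposed on \emph{all} states.
It is used only just after a move of $i$. When restricted in this way, and
combined with the conditions (SC1) and (SC2) of that paper, it is exactly
(SC).
\end{enumerate}

\begin{example}\label{ex:amend}
None of the amendments can be omitted. Each formula below refutes the theorem
for the printed construction, and still does so if only the other two
amendments are made. Let $\Id=\{1,2\}$ and $\Prop_i=\{p_i\}$.
\begin{enumerate}
\item The formula
$\gf{1}{p_1\wedge\nxt\comm{2}{\nxt p_2}}\wedge\gf{2}{p_2}$ is satisfiable.
The first move of agent~1 leads to a state containing $\comm{2}{\nxt p_2}$,
and then the state of agent~2 must contain $\nxt p_2$. This formula is not in
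the printed closure, so no word is accepted.

\item Let $\alpha=\gf{1}{p_1}\limp\gf{2}{p_2}$. Without (IC), agent~1 can
stay forever in the state $\{\alpha,\gf{1}{p_1},\gf{2}{p_2},p_1\}$ and
agent~2 in the state $\{\alpha\}$. So the fair words in which $p_1$ is always
true and $p_2$ is always false are accepted, although they falsify $\alpha$.

\item The formula
\[
\gf{1}{\nxt(\comm{2}{p_2}\wedge\nxt(\neg p_1\wedge\neg\comm{2}{\neg p_2}))}
\wedge\gf{2}{\nxt(\comm{1}{p_1}\wedge\nxt\neg p_2)}
\]
holds if the agents share their first event and no other, and each $p_i$ is
true only just after that event. In a run, (SC) makes both agents active in
the first letter. If both are active in the second, then agent~2 holds
$\neg p_2$ while agent~1 holds $\neg\comm{2}{\neg p_2}$, contrary to (SC). If
only $i$ is active, then it loses $p_i$ while the other agent keeps
$\comm{i}{p_i}$, contrary to the unrestricted (LC). So no word is accepted.
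\end{enumerate}
\end{example}

We turn to correctness. A structure $\mu$ and a linearization $\ell$
determine the fair word $w^{\mu,\ell}=a_0a_1\dots$ given by
\[
\Ids(a_k)=\Ids(\ell(k+1)),\qquad a_k(i)=\vartheta_i(\xi^k|_i).
\]
Conversely, a fair word $w=a_0a_1\dots$ determines a structure $\mu^w$. Its
events are $e_1,e_2,\dots$, and $\Ev_i=\{e_{k+1}\mid i\in\Ids(a_k)\}$ is
ordered by the indices. Its labels are $\vartheta_i(\zeta)=a_k(i)$, where
$e_{k+1}=\last(\zeta^+)$. By construction,
\begin{equation}\label{eq:round}
w=w^{\mu^w,\ell}\qquad\text{for the linearization }\ell(k)=e_k.\tag{$*$}
\end{equation}
The structure $\mu^\tau$ of~\cite{Ramos} takes its labels from the states of
a run $\tau$ for $w$. By (T1), it equals $\mu^w$ for every such run.

An \emph{annotation} of $\mu$ assigns an $i$-elementary set $B_i(\zeta)$ to
each $i\in\Id$ and $\zeta\in\Xi_i$. It is \emph{truthful} if, for all $i$ and
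$\zeta$,
\[
B_i(\zeta)\cap C_i=\{\varphi\in C_i\mid\mu,\zeta\sat_i\varphi\},\qquad
B_i(\emptyset)\cap C=\{\beta\in C\mid\mu,\emptyset\sat\beta\}.
\]

\begin{lemma}\label{lem:main}
Let $\mu$ be an interpretation structure and $\ell$ a linearization of $\mu$.
The accepting runs of $\cD_\alpha$ for $w^{\mu,\ell}$ are exactly the
sequences given by $q_k\da_i=B_i(\xi^k|_i)$, where $B$ is a truthful
annotation with $\alpha\in B_i(\emptyset)$ for all $i$.
\end{lemma}

\begin{proof}
As $k$ grows, $\xi^k|_i$ goes through $\Xi_i$ in order, spending finitely
many steps at each local state. It passes from $\zeta$ to $\zeta^+$ precisely
when $i$ is active, and $i$ then reads $\vartheta_i(\zeta)$. Idle agents keep
their states. So an accepting run of the unrestricted product amounts to one
accepting run of each $\cA_i$, or equivalently of each $\cG_i$, on the word
$\vartheta_i(\emptyset)\vartheta_i(\emptyset^+)\cdots$. Index the states of
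this run by $\Xi_i$. This gives an annotation $B$ with
$q_k\da_i=B_i(\xi^k|_i)$.

Apart from $\alpha\in B_i(\emptyset)$, the conditions for an annotation to
give an accepting run of $\cD_\alpha$ are equivalent to the following, for
all $i$ and $\zeta\in\Xi_i$:
\begin{enumerate}
\item[(1)] $p\in B_i(\zeta)$ iff $p\in\vartheta_i(\zeta)$;
\item[(2)] $\nxt\varphi\in B_i(\zeta)$ iff $\varphi\in B_i(\zeta^+)$;
\item[(3)] $\always\varphi\in B_i(\zeta)$ iff $\varphi\in B_i(\zeta')$ for
all $\zeta'\supseteq\zeta$ in $\Xi_i$;
\item[(4)] $\comm{j}{\varphi}\in B_i(\zeta)$ iff $\zeta\neq\emptyset$,
$\last(\zeta)\in\Ev_j$ and $\varphi\in B_j(\last(\zeta)\da_j)$;
\item[(5)] the set $B_i(\emptyset)\cap C$ is the same for all $i$.
\end{enumerate}
Indeed, (1), (2) and (5) are (T1), (T2) and (IC). Condition (3) is equivalent
to (T3) together with infinitely many visits to $F_{\always\varphi}$: apply
Lemma~\ref{lem:always}, with $f_n$ and $g_n$ recording whether $\varphi$ and
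$\always\varphi$ belong to the $n$th set of agent $i$. For $\zeta=\emptyset$,
condition (4) says that initial states contain no communication formula. For
$\zeta\neq\emptyset$, it is (SC) at the event $e=\last(\zeta)$, whose
transition takes each $j\in\Ids(e)$ to $B_j(e\da_j)$.

Now (E1) and (1)--(4) are the clauses that define local satisfaction, with
membership in $B_i(\zeta)$ in place of truth at $\zeta$. Each clause
determines a formula from smaller formulas of the closure. Hence, by
induction on formulas, satisfaction is their unique solution: (1)--(4) hold
iff $B$ is truthful on local formulas. When they hold, (5) makes
$B_i(\emptyset)\cap C$ a single set which, by (E1) and (E3), obeys the
clauses that define global satisfaction at $\emptyset$. It is therefore the
set of formulas of $C$ that are true there. Conversely, a truthful annotation
clearly satisfies (5). Thus (1)--(5) hold iff $B$ is truthful.
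\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $w\in L(\cD_\alpha)$, then $\mu^w\in\Mod(\alpha)$. Equivalently,
$\mu^\tau\in\Mod(\alpha)$ for every accepting run $\tau$ of $\cD_\alpha$.
\end{theorem}

\begin{proof}
By \eqref{eq:round} and Lemma~\ref{lem:main}, $\mu^w$ has a truthful
annotation with $\alpha\in B_i(\emptyset)$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\mu\in\Mod(\alpha)$, then $w^{\mu,\ell}\in L(\cD_\alpha)$ for every
linearization $\ell$ of $\mu$.
\end{theorem}

\begin{proof}
Let $B_i(\zeta)$ consist of the formulas of $C_i$ true at $\zeta$ and the
formulas of $C$ true at the first $\xi^k$ with $\xi^k|_i=\zeta$. These sets
are $i$-elementary, the annotation is truthful, and
$\alpha\in B_i(\emptyset)$. Apply Lemma~\ref{lem:main}.
\end{proof}

The two translations are also inverse to each other, as stated
in~\cite[Lemmas 3.5 and 3.6]{Ramos}. One direction is \eqref{eq:round}. For
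the other, let $w=w^{\mu,\ell}$. By the definitions, the bijection
$\ell(k)\mapsto e_k$ preserves each $\Ev_i$, its order and the labels of its
local states. So it is an isomorphism from $\mu$ onto $\mu^w$.

\section{Concluding remarks}\label{sec:conc}

We have shown that, after three amendments, the automaton of~\cite{Ramos}
accepts exactly the linearizations of the models of its formula.
Lemma~\ref{lem:main} gives a little more. Conditions (1)--(5) do not mention
$\ell$, so the same annotations serve for all interleavings of a structure.
Moreover, all accepting runs for a given word agree on the local formulas.

The argument treats each operator separately, and only $\always$ needed a
lemma. This suggests a way to handle the until and past operators left open
in~\cite{Ramos}: for each of them, one would check that the conditions added
to the automaton are equivalent to its semantic clause. We have not carried
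this out here.

\begin{thebibliography}{99}

\bibitem{BK}
C.~Baier and J.-P. Katoen.
\newblock \emph{Principles of Model Checking}.
\newblock MIT Press, 2008.

\bibitem{BCRV}
D.~Basin, C.~Caleiro, J.~Ramos, and L.~Vigan\`o.
\newblock Labelled tableaux for distributed temporal logic.
\newblock \emph{Journal of Logic and Computation}, 19(6):1245--1279, 2009.

\bibitem{DRSV}
F.~Dion\'isio, J.~Ramos, F.~Subtil, and L.~Vigan\`o.
\newblock Model checking distributed temporal logic.
\newblock \emph{Logic Journal of the IGPL}, 2024.
\newblock doi:10.1093/jigpal/jzae043.

\bibitem{EC}
H.-D. Ehrich and C.~Caleiro.
\newblock Specifying communication in distributed information systems.
\newblock \emph{Acta Informatica}, 36:591--616, 2000.

\bibitem{GK}
P.~Gastin and D.~Kuske.
\newblock Satisfiability and model checking for MSO-definable temporal logics
are in PSPACE.
\newblock In \emph{CONCUR 2003}, LNCS 2761. Springer, 2003.

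\bibitem{KPR}
Y.~Kesten, A.~Pnueli, and L.~Raviv.
\newblock Algorithmic verification of linear temporal logic specifications.
\newblock In \emph{ICALP 1998}, LNCS 1443. Springer, 1998.

\bibitem{Ramanujam}
R.~Ramanujam.
\newblock Locally linear time temporal logic.
\newblock In \emph{LICS 1996}. IEEE, 1996.

\bibitem{Ramos}
J.~Ramos.
\newblock B\"uchi automata for distributed temporal logic.
\newblock arXiv:1909.01741, 2019.

\bibitem{Thiagarajan}
P.~S. Thiagarajan.
\newblock A trace based extension of linear time temporal logic.
\newblock In \emph{LICS 1994}. IEEE, 1994.

\bibitem{VW}
M.~Y. Vardi and P.~Wolper.
\newblock Reasoning about infinite computations.
\newblock \emph{Information and Computation}, 115(1):1--37, 1994.

\bibitem{Wolper}
P.~Wolper.
\newblock Constructing automata from temporal logic formulas: a tutorial.
\newblock In \emph{Lectures on Formal Methods and Performance Analysis}, LNCS
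2090. Springer, 2001.

\end{thebibliography}

\end{document}
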